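\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.0in]{geometry}
\newcommand{\QED}{\hfill$\square$\medskip}
\newcommand{\tte}{\mathtt{e}}
\newcommand{\ttt}{\mathtt{t}}
\newcommand{\ttx}{\mathtt{x}}
\newcommand{\tty}{\mathtt{y}}
\newcommand{\ttz}{\mathtt{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{\textbf{\emph{#1}}}

\begin{document}
\title{Approximate Sum and Product Rules\\ from One Finite Associative Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knuth and Skilling state that a strictly ordered, associative combination of real values is
addition up to regrading. This is false as it stands, and we replace it by a sharp finite theorem.
Let a possibly partial operation on positive values exceed its arguments and be jointly strictly
increasing. Suppose it is associative along a single finite sequence that can be cut into $n$
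segments, each at least as large as every term. Then one regrade, normalized to the total of the
sequence, turns \emph{every} combination up to that total into a sum with error at most $C/n$.
The constant $C$ is absolute, though very large, and the order $1/n$ is optimal. We assume no
continuity, commutativity, solvability or repeated values. For faithful conditional valuations on
a finite lattice, with strictly ordered combination and chaining, one such partition yields both
the sum and product rules within $C/n$ in every context. For operations of the same kind defined
on all positive pairs, we also characterize the exact regrades of addition on $(0,\infty)$
without assuming continuity.
\end{abstract}

\section{Introduction}

A finite system supplies only finitely many instances of an axiom. A foundation for finite
inference should say how much those instances imply.

Knuth and Skilling~\cite{KS} base measure and probability on an associativity theorem. It asserts
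that an associative operation $\oplus$, strictly increasing in each argument, becomes addition
after an order-preserving change of scale. Their argument avoids continuity, but it uses
associativity for all values and an unlimited supply of atoms of each value. No finite lattice
provides these. Halpern~\cite{H1} showed that the corresponding gap in Cox's
derivation~\cite{Cox} allows finite counterexamples.

We keep fidelity and strict order, and require associativity only along \emph{one} finite
sequence, whose terms may all differ. If the sequence can be cut into $n$ segments, none smaller
than its largest term, the sum rule follows to order $1/n$ of its total. The conclusion covers all
combinations up to that total, including those of values that never occur in the sequence.

Section~\ref{Scene} explains why an error term is needed and reviews earlier work.
Section~\ref{Symmetries} identifies what a finite lattice provides, and Section~\ref{Axioms} turns
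this into axioms. Section~\ref{Measure} gives the sum rule and the conditions under which it
becomes exact. Section~\ref{Probability} adds ordered chaining and obtains the product rule, and
with it an approximate form of Cox's theorem for a single finite domain. The theorems are stated in
full and proved in the appendices.

\section{Setting the Scene}\label{Scene}

Statements $\ttx,\tty,\dots$ form a finite distributive lattice with bottom $\bot$. They carry
real values $x=m(\ttx)$, and the \term{combination} $\ttx\sqcup\tty$ of disjoint statements has
value $x\oplus y$. A \term{regrade} is a strictly increasing function $\Theta$ of the values.
Appendix~A of~\cite{KS} claims that order and associativity always provide a regrade with
\begin{equation}\label{exact}
  \Theta(x\oplus y)=\Theta(x)+\Theta(y).
\end{equation}

\subsection{Exact Additivity Can Fail}

For an integer $k\ge0$ and a real $s\ge0$, let $(k,s)$ stand for the number $k+s/(1+s)$. This
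identifies $[0,\infty)$ with the pairs in lexicographic order. Define
\begin{equation}\label{counter}
  (k,s)\oplus(l,t)=(k+l,\ s+2^k t).
\end{equation}
This operation is associative and strictly increasing in each argument, and $0$ is neutral. Yet
\[
  1\oplus\tfrac32=\tfrac83,\qquad \tfrac32\oplus1=\tfrac52,
\]
so no regrade satisfies Equation~\ref{exact}. For every $u$, the combination of $u$ copies of
$\frac32$ lies strictly between those of $u$ and $u+1$ copies of $1$. Consequently the strictly
separating number $\delta$ of~\cite[A.3.4]{KS} does not exist. The obstruction is classical: these
two values form an \emph{anomalous pair} in the sense of Alimov~\cite{Alimov}.

\subsection{Commentary}

The known exact theorems add hypotheses. H\"older~\cite{Holder} uses solvability of equations and
the Archimedean property, Alimov excludes anomalous pairs, and Acz\'el~\cite{Aczel,CP} assumes
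continuity. For probability, Paris~\cite{Paris} assumes continuity and a density axiom that forces
the domain to be infinite. Halpern's variants for finite domains~\cite{H2} impose functional
equations on all values, extend the domain to an infinite one, or use infinitely many domains. On
a single finite lattice, order alone does not give exact additivity~\cite{KPS}.

The closest approximate results use a \emph{standard sequence} of $n$ equal atoms. Counting these
measures other values to one part in $n$, as in Krantz, Luce, Suppes and Tversky~\cite{KLST} and in
Suppes~\cite{Suppes}. We obtain the same order of accuracy without any equal atoms. Within our
sequence, the order axiom is a strict form of the weak monotonicity of difference
measurement~\cite[Chapter~4]{KLST}, where it is accompanied by solvability or equal spacing.

Two other lines of work are related. Ordinal embedding bounds, such as those of Ellenberg and
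Jain~\cite{EJ}, concern the uniqueness of a scale that is assumed to exist, whereas our main task
is existence. Gowers and Long~\cite{GL} obtain rough group structure from partial associativity,
without an order and on part of the multiplication table.

\section{Symmetries}\label{Symmetries}

We use three properties of a valued lattice, following the choice made in~\cite{KS}. The first is
\term{fidelity}: a statement has greater value than any proper part of it. The second is
\term{order}: replacing the two parts of a combination by parts of no smaller value, one of them
greater, increases the value of the whole.

The third is \term{associativity}. If $\tte_1,\dots,\tte_N$ are disjoint, the statement
$\tte_{i+1}\sqcup\dots\sqcup\tte_j$ does not depend on its bracketing, so neither does its value.
This gives $(x\oplus y)\oplus z=x\oplus(y\oplus z)$ only when $x,y,z$ are carried by three
mutually disjoint statements. We assume nothing about other triples, and we never rearrange or
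repeat the $\tte_i$.

\section{Axioms}\label{Axioms}

Let $\oplus$ be a real-valued operation defined on an arbitrary set $D$ of pairs of positive
numbers. The set may be finite. For pairs in $D$ we require
\begin{align*}
 \text{Axiom 0:}&\qquad x\oplus y>\max(x,y),\\
 \text{Axiom 1:}&\qquad x\le x',\ \ y\le y',\ \ (x,y)\ne(x',y')
                  \quad\Longrightarrow\quad x\oplus y<x'\oplus y'.
\end{align*}
When all pairs can be combined, Axiom~1 is the order axiom of~\cite{KS}. We adopt the convention
$x\oplus0=0\oplus x=x$ for $x\ge0$. By Axiom~0, this preserves Axiom~1.

A finite sequence $a_1,\dots,a_N$ of positive values, called its atoms, is a \term{ruler} if there
are \term{segment} values $[i,j]$, with $[i,i]=0$ and $[i-1,i]=a_i$, such that
\[
 \text{Axiom 2:}\qquad [i,j]\oplus[j,k]\ \text{ is defined and equals }\ [i,k]
 \qquad(0\le i\le j\le k\le N).
\]
Its \term{total} is $T=[0,N]$. It has \term{resolution} $n$ if it can be cut into $n$ consecutive
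segments, each of value at least $\max_i a_i$.

Resolution depends only on the order of the values. For example, if no atom exceeds the
combination of any two adjacent atoms, the ruler has resolution $\lfloor N/2\rfloor$. For ordinary
probabilities with largest atom $\alpha$, the best resolution is of order $1/\alpha$.

\section{Measure}\label{Measure}

\subsection{Finite Resolution}

Assume Axioms 0 and 1, and one ruler of total $T$ and resolution $n$. The \emph{finite
associativity theorem} (Appendix~A) provides a regrade with $\Theta(0)=0$ and $\Theta(T)=1$ such
that
\begin{equation}\label{sum}
 \boxed{\ \big|\Theta(x\oplus y)-\Theta(x)-\Theta(y)\big|\le \frac Cn
 \qquad\text{for all }(x,y)\in D\text{ with }x\oplus y\le T.\ }
\end{equation}
The constant does not depend on the operation, the ruler or the number of atoms. The scale is
unique to the same order of accuracy, and that order cannot be improved.

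On this scale $x\oplus y$ and $y\oplus x$ differ by at most $2C/n$, and the two bracketings of any
triple differ by at most $4C/n$, provided they are defined and at most $T$. Thus commutativity and
general associativity are recovered approximately. For a faithful operation obeying the full
axioms of~\cite{KS}, every constant sequence is a ruler, so Equation~\ref{sum} applies there too.

\subsection{Exact Additivity}

Now let $\oplus$ obey Axioms 0 and 1 on all positive pairs. The \emph{exact associativity theorem}
(Appendix~C) shows that Equation~\ref{exact} holds for an increasing bijection of $(0,\infty)$
precisely when every positive value is the total of rulers of arbitrarily high resolution.

An equivalent condition is that copies of a single value combine associatively, and that every
positive value can be split as $x\oplus y$ with $x,y>0$. Continuity is then a consequence. The
operation of Equation~\ref{counter} fails this test because the value $1$ cannot be split. The
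nearest result known to us is that of Koles\'arov\'a~\cite{Kol} on strictly monotone triangular
norms, which assumes commutativity, associativity, the Archimedean property and continuity at the
neutral corner.

\section{Probability Calculus}\label{Probability}

\subsection{Combination and Chaining}

A \term{faithful bivaluation} assigns a number $p(\ttx\mid\ttt)$ to each $\ttx\le\ttt$ with
$\ttt\ne\bot$. It increases strictly with $\ttx$, from $p(\bot\mid\ttt)=0$ to
$p(\ttt\mid\ttt)=1$. We call it \term{ordered} if
\begin{align}
 p(\ttx\sqcup\tty\mid\ttt)&=p(\ttx\mid\ttt)\oplus p(\tty\mid\ttt)
   &&(\ttx,\tty\le\ttt\text{ disjoint}),\label{comb}\\
 p(\ttx\mid\ttz)&=p(\ttx\mid\tty)\odot p(\tty\mid\ttz)
   &&(\bot<\ttx\le\tty\le\ttz),\label{chain}
\end{align}
for operations $\oplus$ and $\odot$ that each obey Axiom~1 on the positive pairs that occur. No
functional equation is imposed on either operation.

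Every partition $\ttt=\tte_1\sqcup\dots\sqcup\tte_N$ into non-null parts makes the values
$p(\tte_i\mid\ttt)$ a ruler of total $1$. Suppose that one partition of one context has resolution
$n$. The \emph{finite product theorem} (Appendix~B) then gives a regrade $P=\Theta\circ p$ with
\begin{equation}\label{rules}
 \boxed{\ \begin{aligned}
 \big|P(\ttx\sqcup\tty\mid\ttz)-P(\ttx\mid\ttz)-P(\tty\mid\ttz)\big|&\le C/n
   &&(\ttx,\tty\le\ttz\text{ disjoint}),\\
 \big|P(\ttx\mid\ttz)-P(\ttx\mid\tty)\,P(\tty\mid\ttz)\big|&\le C/n
   &&(\bot<\ttx\le\tty\le\ttz).
 \end{aligned}\ }
\end{equation}
This holds in every context $\ttz$, however improbable it is and however few atoms it contains.

\subsection{Cox's Assumptions}

Cox works on a Boolean lattice and uses negation in place of $\oplus$. Suppose that a faithful
bivaluation obeys Equation~\ref{chain}, with $\odot$ strictly increasing in each argument on
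$(0,1]^2$. Suppose also that $p(\ttt\setminus\ttx\mid\ttt)=S(p(\ttx\mid\ttt))$ for a strictly
decreasing $S$. We check that $p$ is ordered.

For disjoint non-null $\ttx,\tty\le\ttt$, put $r=p(\ttx\mid\ttx\sqcup\tty)$ and
$s=p(\ttx\sqcup\tty\mid\ttt)$. Then
\[
 \big(p(\ttx\mid\ttt),\ p(\tty\mid\ttt)\big)=\big(r\odot s,\ S(r)\odot s\big).
\]
Let a second such pair, with parameters $r',s'$, be at least as large in both coordinates. If
$s\ge s'$, the coordinates force $r\le r'$ and $S(r)\le S(r')$. Hence $r=r'$, and then $s=s'$. So
equal pairs have equal $s$, and a strictly larger pair has strictly larger $s$. This is
Equation~\ref{comb} together with Axiom~1.

Under these assumptions, therefore, a finite counterexample of Halpern's kind can depart from the
rules of probability by only $C/n$ once it contains a partition of resolution $n$.

\section{Conclusions}

\subsection{Summary}

Given fidelity and strict order, one ruler of resolution $n$ yields the sum rule up to its total,
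with error of the optimal order $1/n$. For ordered bivaluations, the same scale yields the product
rule in all contexts. If the operation is defined on all positive pairs and every value has
arbitrarily fine rulers, the sum rule is exact and the regrade is continuous.

\subsection{Commentary}

The constant $C$ is effective, but the proof makes it far too large for numerical use. The errors
are absolute, so they say little about values much below $1/n$. We prove optimality for
Equation~\ref{sum} only, and do not claim it for the more structured setting of
Equation~\ref{rules}. Signed values, and the divergence and entropy treated in~\cite{KS}, are not
considered here.

\appendix

\section{Appendix A: Finite Associativity Theorem}

A \emph{scale with error $\eps$} is a nondecreasing $\Theta:[0,T]\to[0,1]$ with $\Theta(0)=0$ and
$\Theta(T)=1$, such that $|\Theta(x\oplus y)-\Theta(x)-\Theta(y)|\le\eps$ whenever $(x,y)\in D$
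and $x\oplus y\le T$.

\medskip\noindent\textbf{Theorem 1.}
\emph{There is an absolute constant $C$ such that the following hold whenever $\oplus$ obeys
Axioms 0 and 1 and has a ruler of total $T$ and resolution $n$.}
\begin{enumerate}
\item[(a)] \emph{There is a strictly increasing scale with error $C/n$.}
\item[(b)] \emph{Any two scales with error $\eps$ differ everywhere by at most $95/n+38\eps$.}
\end{enumerate}

\subsection{Proof}

We group the atoms into comparable blocks, and lay segments end to end to obtain an operation on
the block boundaries. This gives uniqueness quickly. For existence, we show that the operation has
bounded distortion, and that it is associative and commutative to within boundedly many blocks.
Building a scale by repeated addition would accumulate these errors. We build it instead by
repeated extraction of roots, which contracts them. That device goes back to Hyers~\cite{Hyers}.

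By Axioms 0 and 2, enlarging a segment strictly increases its value. By Axioms 1 and 2,
inequalities can be \emph{joined}: from $[i,j]\le[i',j']$ and $[j,k]\le[j',k']$ we get
$[i,k]\le[i',k']$, strictly if either premise is strict.

\subsection{Blocks and Marks}

Let $a$ be the largest atom. Starting from the left, repeatedly cut off the shortest segment of
value at least $a$. By induction, the $k$th cut falls no later than the $k$th cut of the partition
that witnesses resolution $n$. We therefore obtain $L\ge n$ \emph{blocks}. Attach any remainder to
the last block.

Each block has value at least $a$. Each also consists of three possibly empty segments, of values
$<a$, $\le a$ and $<a$. So any block is smaller than any three consecutive blocks. From now on we
number only the block boundaries, calling them \emph{marks} $0,\dots,L$, and $[i,j]$ refers to
these. Joining gives
\begin{equation}\label{three}
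 [i,i+h]<[j,j+3h]\qquad(h\ge1)
\end{equation}
whenever both segments lie in the ruler.

Let $i*j$ be the greatest mark $k\ge i$ with $[i,k]\le[0,j]$. This operation is nondecreasing in
each argument, and $i*0=0*i=i$. Writing $k=i*j$, we have
\begin{equation}\label{round}
 [i,k]\le[0,j],\qquad\text{and}\qquad [0,j]<[i,k+1]\ \text{ if }k<L.
\end{equation}
Moreover, whenever the arguments are marks,
\begin{equation}\label{second}
 i*(j+1)\le k+3,\qquad i*(j+3)\ge\min(L,k+1).
\end{equation}
For the first bound we may assume $k+4\le L$, and join $[0,j]<[i,k+1]$ with
$[j,j+1]<[k+1,k+4]$. For the second we may assume $k<L$, and join $[i,k]\le[0,j]$ with
$[k,k+1]<[j,j+3]$.

\subsection{Uniqueness}

\noindent\textbf{Lemma 1.}
\emph{Let a ruler with marks $0,\dots,L$ obey Equation~\ref{three}. Let $G$ be a nondecreasing
function of its segment values, with $G(0)=0$, $G[0,L]=1$ and
$|G[i,k]-G[i,j]-G[j,k]|\le\eps$ for $i\le j\le k$. Put $\delta=5/L+2\eps$. Then
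$G[i,k+1]-G[i,k]\le\delta$. If $G'$ is another such function, then
$|G[0,i]-G'[0,i]|\le18\delta$ for all $i$.}

\medskip\noindent\emph{Proof.}
We may assume $L\ge3$, so that $q=\lfloor L/3\rfloor\ge L/5$. By Equation~\ref{three},
\[
 q\,G[k,k+1]\le\sum_{j<q}G[3j,3j+3]\le1+q\eps,
\]
which gives the first claim. With Equation~\ref{round}, it follows that
$|G[0,i*j]-G[0,i]-G[0,j]|\le2\delta$ if $i*j<L$. So $E_i=G[0,i]-G'[0,i]$ obeys
\[
 |E_{i*j}-E_i-E_j|\le4\delta\qquad\text{if }i*j<L.
\]
Let $\Delta=\max_i|E_i|$, and note that $E_L=0$. If $i*i<L$, then $|E_i|\le\Delta/2+2\delta$.

If instead $i<L$ and $i*i=L$, take the greatest $j$ with $i*j<L$. Then $j<i$, so $j*j<L$.
Equation~\ref{second} gives $i*j\ge L-3$, so $|E_{i*j}|\le3\delta$. Hence
$|E_i|\le|E_j|+7\delta\le\Delta/2+9\delta$. Taking the maximum gives $\Delta\le18\delta$. \QED

A scale rises by at most $\delta$ between consecutive values $[0,i]$. Two scales therefore differ
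by at most $19\delta$, which proves part (b).

For part (a) we may assume that $L$ exceeds any required absolute constant. Indeed, the scale
$x/T$ has error $1$, which suffices for bounded $n\le L$.

\subsection{Sliding Lemma}

Equation~\ref{second} controls the second argument of $*$. To control the first, we must compare a
loss at one end of a segment with a gain at the other, without using commutativity. Put $B=18^7$.

\medskip\noindent\textbf{Lemma 2.} \emph{If $L\ge42B$, then}
\begin{align}
 [x,z]&\le[x+1,z+B] &&(0\le x<z\le L-B),\label{slide1}\\
 [x+B,z+1]&\le[x,z] &&(0\le x,\ \ x+B\le z<L).\label{slide2}
\end{align}

\noindent\emph{Proof.}
We first show that
\begin{equation}\label{short}
 [x,z]\le[x+1,z+18]\qquad\text{if }1\le z-x\le L/6\text{ and }z+18\le L.
\end{equation}
Suppose this fails, and put $d=z-x$ and $w=[x+1,z]$. For $0\le i\le3d$, let $f(i)$ be the greatest
mark $k\ge i$ with $[i,k]\le w$. Since $w<[x,z]<[i,i+3d]$, we have $f(i)<i+3d\le6d\le L$.

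Let $i\le3d-3$, and put $k=f(i)$, $k'=f(i+3)$ and $l=\min(L,k+6)$. Joining $[x,x+1]<[i,i+3]$ with
$w<[i+3,k'+1]$ gives $[x,z]<[i,k'+1]$. Joining $[i,k]\le w$ with $[k,l]\le[z,z+18]$ gives
\[
 [i,l]\le[x+1,z+18]<[x,z]<[i,k'+1].
\]
Thus $l\le k'<L$, and so $f(i+3)\ge f(i)+6$. After $d$ such steps we have $f(3d)\ge6d$, a
contradiction. This proves Equation~\ref{short}.

Applying it $h$ times gives $[x,z]\le[x+h,z+18h]$, provided $z+18h\le L$ and $z-x+17h\le L/6$.
This also holds trivially when $x=z$. Now cut the segment in Equation~\ref{slide1} at marks
$x=c_0\le\dots\le c_7=z$, consecutive ones being at most $L/7+1$ apart. Since $L\ge42B$, we may
take $h=18^k$ on the $k$th piece:
\[
 [c_k,c_{k+1}]\le[c_k+18^k,\ c_{k+1}+18^{k+1}]\qquad(0\le k\le6).
\]
Joining these proves Equation~\ref{slide1}. The argument used only enlargement, joining and
Equation~\ref{three}, all of which survive reversal of the ruler. Reversal gives
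Equation~\ref{slide2}. \QED

Let $k=i*j$. If $k+1+B\le L$, then $[0,j]<[i,k+1]\le[i+1,k+1+B]$. If $i+B\le k<L$, then
$[i+B,k+1]\le[i,k]\le[0,j]$. The remaining cases being immediate, we obtain
\[
 (i+1)*j\le k+B,\qquad (i+B)*j\ge\min(L,k+1).
\]
Together with Equation~\ref{second}, this shows that each translation $f(x)=x*j$ or $f(x)=j*x$
obeys
\begin{equation}\label{lip}
 \min\Big(L,\ f(x)+\Big\lfloor\frac{y-x}B\Big\rfloor\Big)\ \le\ f(y)\ \le\ f(x)+B(y-x)
 \qquad(x\le y).
\end{equation}

\subsection{Rounded Associativity}

We claim that
\begin{equation}\label{assoc}
 \big|(i*j)*k-i*(j*k)\big|\le B.
\end{equation}
Put $p=i*j$, $q=p*k$, $r=j*k$ and $s=i*r$. If $r=L$, then $s=L\ge q$. Otherwise, join
$[i,p]\le[0,j]$ with $[p,q]\le[0,k]<[j,r+1]$. This gives $q\le i*(r+1)\le s+3$.

Conversely, if $p=L$, then $q=L\ge s$. Otherwise put $q'=(p+1)*k\le q+B$. If $q'=L$, then
$s\le q'$. If $q'<L$, join $[0,j]<[i,p+1]$ with $[j,r]\le[0,k]<[p+1,q'+1]$. This gives
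$[0,r]<[i,q'+1]$, so again $s\le q'$. The claim follows.

From here on, $O(1)$ denotes a quantity bounded by an absolute constant, and $x\approx y$ means
$x-y=O(1)$. Powers of marks refer to $*$, with $x^0=0$ and $x^{k+1}=x^k*x$.
Equations~\ref{lip} and~\ref{assoc} justify two rules.
\begin{itemize}
\item A product of boundedly many marks changes by $O(1)$ if it is rebracketed, or if its factors
      change by $O(1)$.
\item If $z*x\approx z*y$ and both are below $L$, then $z$ can be cancelled to give $x\approx y$.
\end{itemize}
We rebracket only products whose length is bounded by an absolute constant.

Fix
\[
 K=2B^3,\qquad g=\lfloor L/(8KB^3)\rfloor,
\]
and call a mark \emph{low} if it is at most $4B^2g$. Since $x*y\le x+By$, a product of at most
$K+1$ low marks is at most $\frac34L+O(1)$, and so is below $L$. For low $x$ and $y$, taking $K$th
powers expands differences:
\begin{equation}\label{expand}
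 |y^K-x^K|\ge2B\,|y-x|-O(1).
\end{equation}
To see this, let $x\le y$ and replace the $K$ factors one at a time. Up to $O(1)$, each
replacement adds an amount of the form $(u*y)*v-(u*x)*v$. By Equation~\ref{lip}, this is at least
$(y-x)/B^2-2$, and $K/B^2=2B$.

\subsection{Commutation Lemma}

\noindent\textbf{Lemma 3.} \emph{If $x,y\le g$, then $x*y\approx y*x$.}

\medskip\noindent\emph{Proof.}
Fix $y\le g$. For $x\le y$, let $\gamma(x)$ be the least mark with $y*\gamma(x)\ge x*y$. By
minimality and Equation~\ref{lip},
\begin{equation}\label{conj}
 x*y\approx y*\gamma(x).
\end{equation}
Also $x*y\le\min(L,y+Bx)\le y*(B^2x)$, so $\gamma(x)\le B^2x$ is low.

Choose $x\le y$ to maximize $|\gamma(x)-x|$, and call the maximum $\Delta$. Take $0\le q<K$ with
$y^q\le x^K\le y^{q+1}$. As $r$ runs from $0$ to $y$, the mark $y^q*r$ runs from $y^q$ to
$y^{q+1}$ in steps of at most $B$. Hence $x^K\approx y^q*r$ for some $r\le y$. Using
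Equation~\ref{conj} $K$ times for $x$ and once for $r$,
\[
 y*\gamma(x)^K\ \approx\ x^K*y\ \approx\ y^q*(r*y)\ \approx\ y*\big(y^q*\gamma(r)\big).
\]
Both ends are products of at most $K+1$ low marks, so we may cancel $y$. Then
Equations~\ref{expand} and~\ref{lip} give
\[
 2B\Delta\ \le\ |\gamma(x)^K-x^K|+O(1)\ \le\ |y^q*\gamma(r)-y^q*r|+O(1)\ \le\ B\Delta+O(1).
\]
So $\Delta=O(1)$, uniformly in $y$, and Equation~\ref{conj} proves the lemma. \QED

\subsection{The Linear Scale}

We assign a mark $\psi(t)$ to each $t\ge0$ with a terminating base-$K$ expansion. All arguments of
$\psi$ below are of this kind.

Set $\psi(0)=0$, and define $\psi(t)\le g$ on $(0,1)$ by induction on the number of digits. Write
$Kt=q+t'$, with $q$ an integer and $0\le t'<1$. Let $\psi(t)$ be the least mark whose $K$th power
is at least $g^q*\psi(t')$. This mark is at most $g$, because $g^q*\psi(t')\le g^K$. Finally, put
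$\psi(q+t)=g^q*\psi(t)$ for integers $q\ge0$ and $0\le t<1$. Then
\begin{equation}\label{root}
 \psi(t)^K\approx\psi(Kt)\qquad(0\le t<2).
\end{equation}
For $t<1$ this follows from minimality. For $1\le t<2$, Lemma~3 gives
\[
 \psi(t)^K\approx g^K*\psi(t-1)^K\approx g^K*\psi(Kt-K)\approx\psi(Kt).
\]

By Equation~\ref{lip}, $g^q\ge\min(L,q\lfloor g/B\rfloor)$. So there is an absolute integer
$M\ge K$ such that $\psi(t)=L$ for $t\ge M$. Put
\[
 d(s,t)=|\psi(s)*\psi(t)-\psi(s+t)|,\qquad \Delta=\sup_{s,t<1}d(s,t)\le L.
\]
For integers $0\le i,j<M$ and $s,t<1$, Lemma~3 and rebracketing give
\[
 \psi(i+s)*\psi(j+t)\approx g^{i+j}*\big(\psi(s)*\psi(t)\big),\qquad
 \psi(i+j+s+t)\approx g^{i+j}*\psi(s+t).
\]
Since $d$ vanishes if either argument is at least $M$, it follows that $d\le B\Delta+O(1)$
everywhere.

Now let $s,t<1$. The marks $\psi(s)*\psi(t)$ and $\psi(s+t)$ are at most $g+Bg$, hence low. By
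Lemma~3 and Equation~\ref{root}, their $K$th powers are within $O(1)$ of $\psi(Ks)*\psi(Kt)$ and
$\psi(Ks+Kt)$ respectively. Equation~\ref{expand} therefore gives
\[
 2B\,d(s,t)\le d(Ks,Kt)+O(1)\le B\Delta+O(1).
\]
Taking the supremum shows that $\Delta=O(1)$. Thus there is an absolute integer $c$ with
\begin{equation}\label{hom}
 |\psi(s)*\psi(t)-\psi(s+t)|\le c\qquad\text{for all }s,t.
\end{equation}

To invert $\psi$, we choose a unit. By Equations~\ref{root} and~\ref{expand}, the marks
$z_j=\psi(K^{-j})$ obey $2Bz_{j+1}\le z_j+O(1)$. They eventually fall below an absolute constant
$c'$, which we take to be at least $B(c+1)$. Since $L$ is large, $z_0=g\ge c'$. Let $j$ be the
first index with $z_{j+1}<c'$, and put $h=K^{-j}$. As $z_j\approx z_{j+1}^K$, we have
\[
 B(c+1)\le\psi(h)=O(1).
\]
By Equations~\ref{lip} and~\ref{hom}, the marks $w_k=\psi(kh)$ then satisfy
\[
 \min(L-c,\ w_k+1)\le w_{k+1}\le w_k+O(1).
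\]
Let $R$ be the first index with $w_R\ge L-c$. Then $0=w_0<w_1<\dots<w_R$ with bounded steps, so
$1/R=O(1/L)$.

Let $\kappa(x)$ be the greatest $k\le R$ with $w_k\le x$. This function rises from $\kappa(0)=0$
to $\kappa(L)=R$ in steps of $0$ or $1$, and $w_{\kappa(x)}\approx x$. Equation~\ref{hom} gives
$x*y\approx w_{\kappa(x)+\kappa(y)}$ for all marks. We deduce that
\begin{equation}\label{kappa}
 \kappa(x*y)\approx\kappa(x)+\kappa(y)\qquad\text{if }x*y<L.
\end{equation}
When $\kappa(x)+\kappa(y)\le R$, this follows by applying $\kappa$. Otherwise choose $y'\le y$
with $\kappa(x)+\kappa(y')=R$. Then $x*y'\approx L$ and $x*y'\le x*y<L$. Cancellation gives
$y'\approx y$, which reduces the claim to the first case.

\subsection{Arbitrary Values}

We return from marks to real values. For $0\le x\le T$, let $\iota(x)$ be the greatest mark $i$
with $[0,i]\le x$. Take any $(x,y)\in D$ with $x\oplus y\le T$, and put $i=\iota(x)$ and
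$j=\iota(y)$. By Axiom~0, both are below $L$. We claim that
\begin{equation}\label{sandwich}
 i*j\ \le\ \iota(x\oplus y)\ \le\ (i+1)*(j+1).
\end{equation}
For the lower bound, apply Axiom~1 to $[0,i]\le x$ and $[i,i*j]\le[0,j]\le y$. For the upper
bound, call the right side $k$ and assume $k<L$. Then $x<[0,i+1]$ and $y<[0,j+1]<[i+1,k+1]$, so
$x\oplus y<[0,k+1]$.

Next, $y\le[i,L]$, since otherwise Axiom~1 would give $x\oplus y>T$. Hence $j'=\max(j-1,0)$ obeys
$[0,j']<[i,L]$, which means $i*j'<L$. By Equations~\ref{sandwich} and~\ref{lip},
$\iota(x\oplus y)\approx i*j'$. Equation~\ref{kappa} now gives
\[
 \kappa(\iota(x\oplus y))\approx\kappa(\iota(x))+\kappa(\iota(y)).
\]
Therefore
\[
 \Theta(x)=\Big(1-\frac1L\Big)\frac{\kappa(\iota(x))}{R}+\frac{x}{LT}
\]
is a strictly increasing scale with error $O(1/L)$. Since $L\ge n$, this proves part (a). \QED

\subsection{The Rate is Optimal}

\noindent\textbf{Theorem 2.}
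\emph{For each $n\ge5$ there is an operation obeying Axioms 0 and 1, with a ruler of resolution
$n$, for which every scale has error at least $1/(56n)$. The operation is defined only on adjacent
segments of the ruler.}

\medskip\noindent\emph{Proof.}
Take $2n$ atoms with weights
\[
 1,\ 3,\dots,3,\ 4,\ 4,\ 4,\ 2.
\]
Let the value of each segment be its total weight, except that the last atom on its own has value
$1$. Adjacent segments then combine by $x\oplus y=x+\beta(y)$, where $\beta(1)=2$ and $\beta(y)=y$
for $y\ge3$. No other right argument occurs. As $\beta$ is positive and strictly increasing,
Axioms 0 and 1 hold. Any two adjacent atoms have combined value at least $4$, so the resolution is
$n$.

Let $\Theta$ be a scale with error $\eps$. The relations $1\oplus3=4$ and $4\oplus1=3\oplus3$ give
$3\Theta(3)\le2\Theta(4)+3\eps$. The relation $4\oplus4\oplus4=3\oplus3\oplus3\oplus3$ gives
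$3\Theta(4)\le4\Theta(3)+5\eps$. Together these force $\Theta(4)\le27\eps$. Combining all the
atoms gives $1\le2n\,(27\eps+\eps)$. \QED

Nor can resolution be replaced by the number of atoms. Take $n=5$, and split one atom of weight
$3$ into an atom of weight $\frac52$ followed by arbitrarily many atoms of total weight $\frac12$.
The axioms still hold, with $\beta(y)=y$ for the new right arguments. All the old combinations
remain, so every scale still has error at least $1/280$.

\section{Appendix B: Finite Product Theorem}

\noindent\textbf{Theorem 3.}
\emph{Let $p$ be an ordered faithful bivaluation on a finite distributive lattice, or on a
collection of such lattices sharing the same $\oplus$ and $\odot$. Suppose some partition of some
context $\ttt$ has resolution $n$. Then there is a strictly increasing $\Theta:[0,1]\to[0,1]$,
fixing $0$ and $1$, for which $P=\Theta\circ p$ obeys Equation~\ref{rules} with an absolute
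constant $C$.}

\subsection{Proof}

Faithfulness gives Axiom~0 for $\oplus$. Theorem~1, with $T=1$, provides a strictly increasing
scale $\Theta$ with error $\eps=O(1/n)$. This is the sum rule in every context.

Group the given partition into $L\ge n$ blocks as in Appendix~A. Let $\ttt_k$ be the combination
of the first $k$ blocks, and put $u_k=P(\ttt_k\mid\ttt)$ and $\delta=5/L+2\eps$. Lemma~1 gives
$0<u_{k+1}-u_k\le\delta$.

Fix $k\ge1$, and consider the ruler formed by the first $k$ blocks. For each non-null segment
$\ttx$ of it,
\[
 p(\ttx\mid\ttt)=p(\ttx\mid\ttt_k)\odot p(\ttt_k\mid\ttt).
\]
By Axiom~1 for $\odot$, the contexts $\ttt$ and $\ttt_k$ rank these segments in the same way. So
$P(\ttx\mid\ttt_k)$ and $P(\ttx\mid\ttt)/u_k$ both satisfy the hypotheses of Lemma~1 on this
shorter ruler, with error $\eps/u_k$. Multiplying its conclusion by $u_k$, and using
$u_k\le k\delta$, we find
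\begin{equation}\label{prop}
 \big|u_i-P(\ttt_i\mid\ttt_k)\,u_k\big|\le18\Big(\frac{5u_k}{k}+2\eps\Big)\le108\,\delta
 \qquad(0\le i\le k).
\end{equation}

Now let $r=p(\ttx\mid\tty)$ and $s=p(\tty\mid\ttz)$ come from any chain
$\bot<\ttx\le\tty\le\ttz$. For an upper bound, take the least $k$ with $p(\ttt_k\mid\ttt)\ge s$,
and then the least $i$ with $p(\ttt_i\mid\ttt_k)\ge r$. We have $1\le i\le k$, and Axiom~1 gives
$r\odot s\le p(\ttt_i\mid\ttt)$. By Equation~\ref{prop} and the minimality of $i$ and $k$,
\[
 \Theta(r\odot s)\le u_{i-1}+\delta\le\Theta(r)\,u_k+109\,\delta
 \le\Theta(r)\Theta(s)+110\,\delta.
\]

For a lower bound, take the greatest $k$ with $p(\ttt_k\mid\ttt)\le s$, so that
$\Theta(s)\le u_k+\delta$. If $k=0$, then $\Theta(r)\Theta(s)\le\delta$ and we are done. Otherwise
take the greatest $i\le k$ with $p(\ttt_i\mid\ttt_k)\le r$. Then $\Theta(r\odot s)\ge u_i$, by
Axiom~1 if $i>0$ and trivially if $i=0$. Also $\Theta(r)\,u_k\le u_i+109\,\delta$. This is clear
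if $i=k$, and otherwise follows from Equation~\ref{prop} applied to $i+1$. Hence
\[
 \Theta(r)\Theta(s)\le\Theta(r\odot s)+110\,\delta.
\]
Since $\delta=O(1/n)$, the product rule follows. \QED

If the collection contains partitions of unbounded resolution, Theorem~1(b) shows that these
regrades converge uniformly. Both rules hold exactly for the limit, which is nondecreasing. We do
not claim that this limit is strictly increasing.

\section{Appendix C: Exact Associativity Theorem}

\noindent\textbf{Theorem 4.}
\emph{Let $\oplus$ be defined on all pairs of positive reals and obey Axioms 0 and 1. The
following are equivalent.}
\begin{enumerate}
\item[(a)] \emph{Equation~\ref{exact} holds for an increasing bijection $\Theta$ of $(0,\infty)$.}
\item[(b)] \emph{Every positive value is the total of rulers of arbitrarily high resolution.}
\item[(c)] \emph{Every constant sequence of positive values is a ruler, and every positive value
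           equals $x\oplus y$ for some $x,y>0$.}
\end{enumerate}

\subsection{Proof}

Strict monotonicity will come from counting disjoint intervals. Burai, Kiss and Szokol~\cite{BKS}
used this method to remove continuity from the characterization of quasi-arithmetic means.

\medskip\noindent\textbf{Lemma 4.}
\emph{Let $J$ be $[0,T]$ or $[0,\infty)$, and let $0<b\le\infty$. Let $\Theta$ be nondecreasing on
$J$, with $\Theta(0)=0$ and with values in every open subinterval of $(0,b)$. Suppose that
$y\oplus z\in J$ and $\Theta(y\oplus z)=\Theta(y)+\Theta(z)$ whenever $y,z\in J$ and this sum is
below $b$. Then $\Theta$ takes each value in $[0,b)$ exactly once.}

\medskip\noindent\emph{Proof.}
A jump would omit an interval of values, so every value in $[0,b)$ is taken. Suppose $x<y$ and
$\Theta(x)=\Theta(y)=s<b$. For each $r\in(0,b-s)$, choose $z_r$ with $\Theta(z_r)=r$. The interval
$(x\oplus z_r,\ y\oplus z_r)$ is nonempty by Axiom~1, and $\Theta$ equals $s+r$ on it. This gives
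uncountably many disjoint nonempty open intervals of reals, which is impossible. \QED

\noindent\emph{(a) implies (b).} Take $n$ copies of $\Theta^{-1}(\Theta(T)/n)$.

\medskip\noindent\emph{(b) implies (c).}
Fix $T$. By Theorem~1, the scales obtained from rulers of total $T$ and increasing resolution
converge uniformly to a scale $\Theta$ with error $0$. By Lemma~1, its range is dense in $[0,1]$.
If $\Theta(y)+\Theta(z)<1$, a sufficiently fine ruler has a mark $i$ with
$\Theta(y)<\Theta[0,i]<1-\Theta(z)$. Then $y<[0,i]$ and $z<[i,L]$, so $y\oplus z<T$. Thus Lemma~4
applies with $b=1$.

Given $x,y,z$, let $V$ be the larger of their two bracketings, and take $T=V\oplus V$. Both
bracketings have the image $\Theta(x)+\Theta(y)+\Theta(z)=\Theta(V)=\frac12$, so they are equal.
Hence $\oplus$ is associative, and every sequence is a ruler. Finally, a ruler of resolution $2$
splits its total.

\medskip\noindent\emph{(c) implies (a).}
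Write $k\cdot a$ for the combination of $k$ copies of $a>0$. These values increase without bound.
For if their supremum $e$ were finite, we could split it as $x\oplus y$ with $x,y<e$. Some
$k\cdot a$ would exceed both parts, giving $e<(2k)\cdot a\le e$.

We now use H\"older's counting construction~\cite{Holder}. Put $a_0=1$, and let $a_{j+1}$ be the
smaller part in a splitting of $a_j$. Then $2\cdot a_{j+1}\le a_j$, and so $2^j\cdot a_j\le1$. Let
$N_j(x)$ be the greatest $k\ge0$ with $k\cdot a_j\le x$. Then $N_j(1)\ge2^j$, and Axiom~1 gives
\[
 0\le N_j(x\oplus y)-N_j(x)-N_j(y)\le1.
\]
In particular $N_j(x)\le2kN_j(1)$ when $x\le k\cdot1$, so the nondecreasing functions
$N_j/N_j(1)$ are uniformly bounded on bounded intervals. By Helly's selection theorem, a
subsequence converges pointwise on $[0,\infty)$. The limit $\Theta$ is nondecreasing, satisfies
Equation~\ref{exact}, and has $\Theta(0)=0$ and $\Theta(1)=1$.

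We have $\Theta(a_j)\le2^{-j}$, and $\Theta(a_j)>0$ because some multiple of $a_j$ exceeds $1$.
The range of $\Theta$ contains all multiples of these numbers, so it is dense in $[0,\infty)$.
Lemma~4, with $b=\infty$, shows that $\Theta$ is an increasing bijection. \QED

\end{document}
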